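# A SHORT PROOF OF STRONG CONSISTENCY FOR ROBUST NONPARAMETRIC REGRESSION UNDER MIXING

Claude

*Autonomous unpublished manuscript*

Boente and Fraiman proved that kernel and nearest neighbor $M$-estimators of regression are strongly consistent at almost every point for stationary $\varphi$-mixing and geometrically $\alpha$-mixing processes, under conditions on the score, scale, kernel and smoothing parameter. A short proof is given under the same or weaker conditions. One elementary law of large numbers handles both kinds of mixing and both kinds of weights, and no Bernstein inequality, coupling or variance estimate is needed. As in the original, the design distribution is arbitrary for kernel weights and has a density for nearest neighbor weights. Asymptotic strong robustness is also proved, with contamination measured through the weights of the estimator.

*Key words and phrases.* Robust regression, kernel weights, nearest neighbor weights, mixing, strong consistency.

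## 1. Introduction

A local average can be ruined by one outlying response. Tsybakov (1982) and Härdle (1984) therefore studied local $M$-estimators, which Robinson (1984) carried over to time series. For scale equivariant versions of these estimators, Boente and Fraiman (1989b), cited below as BF, established strong pointwise consistency under mixing. This paper gives a simpler proof of their main results, Theorems 2.1 and 3.1.

Let $(X_t,Y_t)$, $t\ge1$, be a strictly stationary sequence in $\mathbb R^p\times\mathbb R$. Write $\mu$ for the law of $X_1$ and $F(\cdot|x)$ for a regular conditional law of $Y_1$ given $X_1=x$. Fix any norm on $\mathbb R^p$.

Let $s$ assign a scale $s(G)\in(0,\infty)$ to each probability law $G$ on $\mathbb R$. The main example is the MAD, a median of $|W-m|$ where $W\sim G$ and $m$ is a median of $W$. It is set equal to 1 if $G$ has an atom of mass at least $1/2$. Given a score function $\psi$, define $\theta(G)$ by

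$$\int\psi\left(\frac{y-\theta(G)}{s(G)}\right)G(dy)=0. \tag{1.1}$$

The robust regression function is $g(x)=\theta(F(\cdot|x))$. To estimate it at a point $x$, put

$$K_h(z)=K\left(\frac{z-x}{h}\right),\qquad N_T(h,A)=\sum_{t=1}^T K_h(X_t)I_A(Y_t).$$

1. *Kernel weights.* For a deterministic bandwidth $h_T>0$, let

$$F_T(A|x)=\frac{N_T(h_T,A)}{N_T(h_T,\mathbb R)},\qquad g_T(x)=\theta(F_T(\cdot|x)).$$

2. *Nearest neighbor weights.* With $R_T$ the $k_T$th smallest of the distances $\|X_t-x\|$, $t\le T$, let

$$\hat F_T(A|x)=\frac{N_T(R_T,A)}{N_T(R_T,\mathbb R)},\qquad \hat g_T(x)=\theta(\hat F_T(\cdot|x)).$$

When a ratio is undefined we use the point mass at 0. The proofs show that, for $\mu$-almost every $x$, this almost surely happens only finitely often.

The argument in BF imports six results:

- a Bernstein inequality for $\varphi$-mixing [Collomb (1984)];
- another for $\alpha$-mixing [Doukhan, León and Portal (1984)];
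- a differentiation lemma for kernels [Greblicki, Krzyżak and Pawlak (1984)];
- consistency of the nearest neighbor density estimate under mixing [Boente and Fraiman (1988)];
- a lemma on random bandwidths [Collomb (1980)];
- continuity of $\theta$ [Boente and Fraiman (1989a)].

Sharper inequalities are now available, notably those of Merlevède, Peligrad and Rio (2009) and Rio (2017), Chapter 6. They rest on blocking or coupling constructions and call for a variance bound in each application. Recent work on related problems follows this route: see Lovas and Tukora (2026) on median-of-means regression and Gao, Hou and Lin (2026) on nearest neighbor radii.

None of these results is used here. Apart from basic probability, we quote only the Lebesgue–Besicovitch differentiation theorem. The point is that all the sums to be controlled have bounded nonnegative terms. Whatever the dependence, such a sum is close in ratio to the sum of the conditional means of its terms given the past $n$ steps back, once the latter sum is much larger than $n\log T$. Mixing is needed only to replace each conditional mean by the ordinary mean, and this follows directly from the definition of the coefficients.

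The ingredients have precedents. The comparison with conditional means, at lag one, is due to Freedman (1973). Delayed conditioning along residue classes is used in learning theory by Agarwal and Duchi (2013) and Abélès, Clerico and Neu (2024), whose arguments are the closest we know to Lemma 4.1. Laïb and Ould-Saïd (2000) apply martingale differences to robust autoregression under an ergodic hypothesis. We also reuse the sign argument of Huber (1964), the link between continuity and robustness of Hampel (1971), the small ball bound of Devroye (1981), the level set argument of Greblicki, Krzyżak and Pawlak (1984), and the bracketing of a random bandwidth of Moore and Yackel (1977) and Collomb (1980). Each is proved where it is needed. Our contribution is to combine them into one short proof covering all the cases in BF.

Sections 2 and 3 state the results for the two kinds of weights and reduce them to weak convergence of $F_T$ and $\hat F_T$, which is proved in Section 4. Two statements in BF need care. Robustness must be understood relative to the weights (Remark 2.2). An auxiliary claim of uniform convergence, which the main theorems do not need, can fail when $F(\cdot|x)$ has atoms (Remark 4.1).

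## 2. Asymptotic results for kernel weights

Let $\mathcal M_t$ be the $\sigma$-field generated by the observations up to time $t$, taken to be trivial for $t\le0$. The mixing coefficients $\varphi(n)$ and $\alpha(n)$ are the least numbers such that

$$|P(B\cap C)-P(B)P(C)|\le\varphi(n)P(B),\qquad |P(B\cap C)-P(B)P(C)|\le\alpha(n)$$

for all $t$, all $B\in\mathcal M_t$ and all events $C$ determined by the observations from time $t+n$ on. The assumptions are as follows.

**A1.** The score $\psi$ is bounded, continuous and strictly increasing, and takes both signs.

**A2.** For $\mu$-almost every $x$, either

(a) $s$ is weakly continuous at $F(\cdot|x)$, or

(b) $s$ is the MAD, $\psi$ is odd, and $F(\cdot|x)$ is atomless and symmetric about a point.

**M.** There are integers $1\le n_T\le T$ such that either

$$\text{(a)}\quad\sup_T\frac{T\varphi(n_T)}{n_T}<\infty\qquad\text{or}\qquad\text{(b)}\quad\sum_T\frac{T\alpha(n_T)}{n_T}<\infty.$$

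**K1.** The kernel $K$ is Borel, and there are $a,r,a_1,a_2>0$ with

$$K(u)\ge aI_{\{\|u\|\le r\}},\qquad a_1H(\|u\|)\le K(u)\le a_2H(\|u\|),$$

where $H\ge0$ is bounded and nonincreasing, and $t^pH(t)\to0$ as $t\to\infty$.

**K2.** $h_T\to0$ and $Th_T^p/(n_T\log T)\to\infty$.

REMARK 2.1. The hypotheses of BF imply these. Under $\varphi$-mixing, their H3 and H4(a) contain M(a) and K2. If $\alpha(n)=O(\rho^n)$ with $0<\rho<1$, then M(b) holds with $n_T=\lceil3\log T/\log(1/\rho)\rceil$ for large $T$, and the rate in K2 becomes

$$Th_T^p/\log^2T\to\infty.$$

This is weaker than their H4(b), which amounts to $Th_T^{p(1+\delta)}/\log^4T\to\infty$ for some $\delta>0$. Polynomial decay $\alpha(n)=O(n^{-w})$, $w>1$, is also allowed: take $n_T=\lceil T^\beta\rceil$ with $2/(w+1)<\beta<1$.

Under A1, for each $\sigma>0$ the function

$$\Lambda(G,t,\sigma)=\int\psi\left(\frac{y-t}{\sigma}\right)G(dy)$$

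is continuous and strictly decreasing in $t$ and takes both signs. Thus (1.1) has exactly one solution.

LEMMA 2.1. *Under* A1 *and* A2, *the functional $\theta$ is weakly continuous at $F=F(\cdot|x)$ for $\mu$-almost every $x$.*

PROOF. Let $G_j\to F$ weakly. We first show that every subsequence has a further subsequence along which

$$s(G_j)\to\sigma\in(0,\infty),\qquad\text{where}\quad\Lambda(F,\theta(F),\sigma)=0. \tag{2.1}$$

Under A2(a) this holds with $\sigma=s(F)$.

Under A2(b), the distribution function of $F$ is uniformly continuous, and those of the $G_j$ converge to it uniformly. Hence there are $c,C>0$ such that, for large $j$, every interval of length $2c$ has $G_j$-mass less than $1/2$, while $G_j([-C,C])>1/2$. The medians of $G_j$ then lie in $[-C,C]$, and $c\le s(G_j)\le2C$. So a subsequence of the scales has a limit in $(0,\infty)$. Since $\psi$ is odd, the center of symmetry of $F$ is the zero of $\Lambda(F,\cdot,\sigma)$ for every $\sigma$. This gives (2.1).

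Along a subsequence satisfying (2.1), Slutsky's theorem yields $\Lambda(G_j,t,s(G_j))\to\Lambda(F,t,\sigma)$ for each $t$. For $\varepsilon>0$, the limit is positive at $t=\theta(F)-\varepsilon$ and negative at $t=\theta(F)+\varepsilon$. Therefore $\theta(G_j)$ eventually lies between these two points. Since the initial subsequence was arbitrary, $\theta(G_j)\to\theta(F)$. □

Asymptotic strong robustness [Boente, Fraiman and Yohai (1987)] asks that, along almost every sample path, small changes in a large sample have a small effect on the estimate. BF do not specify a distance between samples, and deduce the property from weak continuity of $\theta$ and weak convergence of $F_T$. We use the meaning that this deduction supports.

Let $\pi$ be the Prohorov metric. Call $g_T(x)$ *asymptotically strongly robust* (ASR) if, almost surely, for each $\varepsilon>0$ there are $\delta>0$ and $T_0$ such that, for all laws $G$,

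$$T\ge T_0,\quad\pi(G,F_T(\cdot|x))\le\delta\quad\Longrightarrow\quad|\theta(G)-g_T(x)|\le\varepsilon. \tag{2.2}$$

In particular, one may move every response by at most $\delta$ and replace responses of total weight at most $\delta$ by arbitrary values. The definition for $\hat g_T$ uses $\hat F_T$.

THEOREM 2.1. *Assume* A1, A2, M, K1 *and* K2. *Then, for $\mu$-almost every $x$:*

(a) $g_T(x)\to g(x)$ *almost surely;*

(b) $g_T(x)$ *is ASR in the sense of* (2.2).

PROOF. By Theorem 4.1 below, $F_T(\cdot|x)\to F(\cdot|x)$ weakly, almost surely. Lemma 2.1 gives (a). It also provides $\delta>0$ such that $|\theta(G)-g(x)|\le\varepsilon/2$ on the closed $\pi$-ball of radius $2\delta$ about $F(\cdot|x)$. Once $\pi(F_T(\cdot|x),F(\cdot|x))\le\delta$, both laws in (2.2) belong to that ball. This proves (b). □

REMARK 2.2. If altered observations were counted without their weights, (b) would be false, for both families of estimators. Take i.i.d. pairs with $X_t$ uniform on $[0,1]$ and $Y_t$ standard normal and independent of $X_t$. Use the MAD and $K=\frac12I_{[-1,1]}$. Almost surely only $o(T)$ observations have positive weight at $x$. Adding 1 to their responses moves the limit of the estimate from 0 to 1.

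## 3. Asymptotic results for nearest neighbor weights

Here K1 and K2 are replaced by the following conditions.

**N1.** The law $\mu$ has a density $f$. The kernel $K\ge0$ is bounded and Borel, $\int K=1$, and $K(cu)\ge K(u)$ for $0<c<1$. Either $K$ has bounded support or $f$ is bounded.

**N2.** $k_T/T\to0$ and $k_T/(n_T\log T)\to\infty$.

REMARK 3.1. Conditions H1 and H2′–H5′ of BF imply M, N1 and N2. Only the geometric $\alpha$-mixing case needs comment. There BF require $k_T(k_T/T)^\delta/\log^4T\to\infty$ for some $\delta>0$, whereas the rate in N2 is $k_T/\log^2T\to\infty$.

THEOREM 3.1. *Assume* A1, A2, M, N1 *and* N2. *Then, for $\mu$-almost every $x$:*

(a) $\hat g_T(x)\to g(x)$ *almost surely;*

(b) $\hat g_T(x)$ *is ASR in the sense of* (2.2).

*The same holds for the estimator that gives weight $1/k_T$ to each of the $k_T$ nearest neighbors, however ties are broken.*

PROOF. Repeat the proof of Theorem 2.1 with Theorem 4.2 in place of Theorem 4.1. □

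## 4. Convergence of the estimated conditional distributions

Dependence enters only through the following lemma.

LEMMA 4.1. *Assume* M. *Let $u_T:\mathbb R^{p+1}\to[0,C]$ be Borel functions and put $S_T=\sum_{t=1}^Tu_T(X_t,Y_t)$. If the positive numbers $b_T$ satisfy*

$$\frac{b_T}{n_T\log T}\to\infty\qquad\text{and}\qquad\frac{ES_T}{b_T}\to\ell<\infty,$$

*then $S_T/b_T\to\ell$ almost surely.*

PROOF. We may take $C=1$. For a given $T$, write

$$n=n_T,\qquad\xi_t=u_T(X_t,Y_t),\qquad\eta_t=E(\xi_t|\mathcal M_{t-n}),\qquad V_T=\sum_{t=1}^T\eta_t.$$

For $B\in\mathcal M_{t-n}$,

$$\int_B(\eta_t-E\xi_t)\,dP=\int_0^1\big[P(B\cap\{\xi_t>v\})-P(B)P(\xi_t>v)\big]\,dv.$$

The right side is bounded in absolute value both by $\varphi(n)P(B)$ and by $\alpha(n)$. The first bound gives $|\eta_t-E\xi_t|\le\varphi(n)$ almost surely. The second, applied to $\{\eta_t>E\xi_t\}$ and its complement, gives $E|\eta_t-E\xi_t|\le2\alpha(n)$. Hence the sequence $|V_T-ES_T|/n_T$ is almost surely bounded under M(a), and its sum has finite expectation under M(b). In both cases

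$$V_T/b_T\to\ell\quad\text{a.s.} \tag{4.1}$$

Now fix $\lambda\in[-1,1]$ and let $D_t=\lambda\xi_t-(\lambda+\lambda^2)\eta_t$, which is $\mathcal M_t$-measurable. Since $0\le\xi_t\le1$, we have $e^{\lambda\xi_t}\le1+(\lambda+\lambda^2)\xi_t$, and so

$$E(e^{D_t}|\mathcal M_{t-n})\le\big(1+(\lambda+\lambda^2)\eta_t\big)e^{-(\lambda+\lambda^2)\eta_t}\le1.$$

Let $J$ be a residue class modulo $n$ in $\{1,\dots,T\}$. Successive conditioning, starting from its last index, gives $E\exp(\sum_{t\in J}D_t)\le1$. By Markov's inequality, $\sum_{t\in J}D_t$ exceeds $3\log T$ with probability at most $T^{-3}$. There are $n\le T$ classes, so with probability at least $1-T^{-2}$,

$$\lambda S_T-(\lambda+\lambda^2)V_T\le3n_T\log T.$$

By the Borel–Cantelli lemma, this almost surely holds for all large $T$. Dividing by $b_T$ and using (4.1), we get

$$\limsup_{T\to\infty}\lambda\left(\frac{S_T}{b_T}-\ell\right)\le\lambda^2\ell\quad\text{a.s.}$$

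The choices $\lambda=\pm1/j$ give $\limsup|S_T/b_T-\ell|\le\ell/j$ for every integer $j\ge1$. □

It remains to find the limits of some expectations. Let $B_h$ be the closed ball of radius $h$ about $x$. The Lebesgue–Besicovitch theorem [Federer (1969), Sections 2.8 and 2.9] states that if $\nu$ is a locally finite Borel measure on $\mathbb R^p$ and $q$ is locally $\nu$-integrable, then for $\nu$-almost every $x$ we have $\nu(B_h)>0$ for all $h>0$, and

$$\frac1{\nu(B_h)}\int_{B_h}|q-q(x)|\,d\nu\to0\qquad\text{as }h\to0. \tag{4.2}$$

### 4.1. Kernel weights

THEOREM 4.1. *Assume* M, K1 *and* K2.

(i) *For each Borel set $A$ and $\mu$-almost every $x$, $F_T(A|x)\to F(A|x)$ almost surely.*

(ii) *For $\mu$-almost every $x$, almost surely $F_T(\cdot|x)\to F(\cdot|x)$ weakly.*

PROOF. Put $m(h)=\int K_h\,d\mu$, so that $m(h)\ge a\mu(B_{rh})$. Apply (4.2) with $\nu$ the sum of $\mu$ and Lebesgue measure, and with the function $d\mu/d\nu$, which is positive $\mu$-almost everywhere. For $\mu$-almost every $x$, the ratio $\mu(B_h)/\nu(B_h)$ then has a positive limit. As $\nu(B_h)$ is at least the volume of $B_h$,

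$$\liminf_{h\to0}m(h)/h^p>0. \tag{4.3}$$

Next let $q=F(A|\cdot)$, and fix $x$ satisfying both (4.3) and (4.2) with $\nu=\mu$. Given $\varepsilon>0$, choose $d>0$ such that

$$\int_B|q-q(x)|\,d\mu\le\varepsilon\mu(B) \tag{4.4}$$

for every closed ball $B$ about $x$ with radius in $[0,d]$. By increasing limits, the same holds for open balls. Since $H$ is nonincreasing, each level set $\{z\in B_d:H(\|z-x\|/h)>v\}$ is such a ball or is empty. Integrating (4.4) over $v>0$ gives

$$\int_{B_d}H(\|z-x\|/h)\,|q(z)-q(x)|\,\mu(dz)\le\varepsilon\int_{B_d}H(\|z-x\|/h)\,\mu(dz)\le\frac{\varepsilon\,m(h)}{a_1}.$$

Outside $B_d$ we have $K_h\le a_2H(d/h)$ and $|q-q(x)|\le1$. Therefore

$$\frac1{m(h)}\int K_h\,|q-q(x)|\,d\mu\le\frac{a_2}{a_1}\varepsilon+\frac{a_2H(d/h)}{m(h)}.$$

The last term tends to 0 by (4.3), because $H(d/h)=o(h^p)$. As $\varepsilon$ is arbitrary,

$$\frac{EN_T(h_T,A)}{Tm(h_T)}=\frac{\int K_{h_T}q\,d\mu}{m(h_T)}\to F(A|x).$$

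By (4.3) and K2, Lemma 4.1 applies with $b_T=Tm(h_T)$. Almost surely, it gives $N_T(h_T,A)/b_T\to F(A|x)$ and $N_T(h_T,\mathbb R)/b_T\to1$. Their ratio yields (i). For (ii), apply (i) to the countably many sets $(-\infty,y]$ with $y$ rational. □

### 4.2. Nearest neighbor weights

THEOREM 4.2. *Under* M, N1 *and* N2, *both conclusions of Theorem* 4.1 *hold for $\hat F_T$. They also hold for the empirical law of the responses of the $k_T$ nearest neighbors, however ties are broken.*

PROOF. Again it suffices to prove (i). Let $q(z)=f(z)F(A|z)$. For $\mu$-almost every $x$, we have $0<f(x)<\infty$, and (4.2) holds for both $f$ and $q$ with $\nu$ Lebesgue measure. Fix such an $x$. For every $L>0$,

$$\begin{aligned}
\left|\frac{EN_T(h,A)}{Th^p}-q(x)\right|\le{}&(\sup K)\int_{\|u\|\le L}|q(x+hu)-q(x)|\,du\\
&+\int_{\|u\|>L}K(u)\,|q(x+hu)-q(x)|\,du.
\end{aligned}$$

The first term tends to 0 with $h$, by (4.2). The second vanishes for large $L$ if $K$ has bounded support, and is at most $(\sup f)\int_{\|u\|>L}K$ if $f$ is bounded. So the left side tends to 0 with $h$. The same is true with $\mathbb R$ and $f$ in place of $A$ and $q$.

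Let $\omega$ be the volume of the unit ball, and define $r_T$ by $Tf(x)\omega r_T^p=k_T$. Then $r_T\to0$, and $T\mu(B_{cr_T})/k_T\to c^p$ for every $c>0$. By N2, Lemma 4.1 applies with $b_T=k_T$ and with $b_T=Tr_T^p$. Thus, almost surely, for all rational $c>0$,

$$\frac{\#\{t\le T:X_t\in B_{cr_T}\}}{k_T}\to c^p,\qquad\frac{N_T(cr_T,A)}{Tr_T^p}\to c^pq(x).$$

Take rationals $0<c<1<c'$. The first limit shows that $cr_T<R_T\le c'r_T$ for large $T$. By N1, $N_T(h,A)$ is nondecreasing in $h$, so for large $T$

$$N_T(cr_T,A)\le N_T(R_T,A)\le N_T(c'r_T,A). \tag{4.5}$$

Letting $T\to\infty$ and then $c,c'\to1$, we obtain $N_T(R_T,A)/(Tr_T^p)\to f(x)F(A|x)$. Likewise $N_T(R_T,\mathbb R)/(Tr_T^p)\to f(x)$. Their ratio gives (i).

For the last assertion, take $K=\omega^{-1}I_{\{\|u\|\le1\}}$. However ties are broken, $\omega^{-1}$ times the number of the $k_T$ nearest neighbors with response in $A$ lies between the outer terms of (4.5) for large $T$. The same limits follow. □

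REMARK 4.1. Theorems 4.1(ii) and 4.2(ii) of BF assert that the estimated distribution functions converge uniformly. When $F(\cdot|x)$ is atomless, this follows from the weak convergence just proved. In general it is false. If the $X_t$ are i.i.d. uniform on $[0,1]$ and $Y_t=X_t$, then $F(\cdot|x)$ is the point mass at $x$. For $0<x<1$ the estimates almost surely have no atom at $x$, so the uniform distance is at least $1/2$. Theorems 2.1 and 3.1 are unaffected, since they need only weak convergence.
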